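# When Is Orthomonotonicity Necessary? Sharp Conditions for Representer Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A penalty that is *orthomonotone* with respect to a subspace-valued map yields a representer theorem. The known converse requires an error function with a unique minimizer and at least $r$ data points, where $r$ bounds the dimension of the subspaces. In this paper we prove a converse with *no assumption* on the error function, the penalty or the sample size. Any penalty with a representer theorem can be replaced by its orthomonotone envelope without changing an optimal value or losing a solution. We then determine when the penalty itself must be orthomonotone. For convex problems one data point suffices, even if $r=\infty$. For lower semicontinuous penalties the exact threshold is an integer invariant of the error function, its *resolution*, which we compute for all finite convex functions. In particular, the square loss needs exactly $r$ data points, and the hinge and logistic losses need exactly $r+1$.

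## 1. Introduction

Many learning methods select a model in a Hilbert space $\mathcal H$ by solving

$$\min\{f(\langle u,w_1\rangle,\dots,\langle u,w_m\rangle)+\gamma\,\Omega(u):u\in\mathcal H\},\tag{1}$$

where $w_1,\dots,w_m$ are data, $f$ is an error function and $\Omega$ is a penalty. A *representer theorem* places a solution in a subspace determined by the data. If $\Omega$ is a nondecreasing function of the norm, this subspace is the span of the data (Kimeldorf & Wahba, 1970; Schölkopf et al., 2001).

The converse was proved for differentiable penalties by Argyriou et al. (2009), who also treated multitask learning. Dinuzzo & Schölkopf (2012) weakened differentiability to lower semicontinuity, and Yu et al. (2013) characterized the admissible penalties for interpolation without such conditions.

Argyriou & Dinuzzo (2014) unified these results by attaching to each point $x$ a subspace $S(x)$ of dimension at most $r$. Their Theorem 3.1 shows that orthomonotonicity of $\Omega$ is sufficient for a solution to lie in $\sum_iS(w_i)$. It shows necessity when

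- $r\le m$;
- $f$ is lower semicontinuous, has a unique minimizer $\hat z\neq0$, and has a bounded sublevel set at some level above $f(\hat z)$;
- $\Omega$ is lower semicontinuous and minimized at $0$;
- the representer theorem holds for every $\gamma>0$.

For multitask learning with $n$ tasks this requires $n^2$ data points. For the hinge and logistic losses, their reduction uses $2r$ points with specially chosen labels.

Later, Diwale & Jones (2018) allowed infinite dimensional subspaces and Hilbert space valued measurements, using a two-sided form of orthomonotonicity. Other extensions concern Banach spaces (Schlegel, 2018; Unser, 2019) and extreme points of convex penalties (Boyer et al., 2018). To our knowledge, it has remained unknown what a representer theorem implies for a fixed loss and a fixed $m<r$, and which losses force orthomonotonicity.

In this paper we address both questions. First, we give a characterization that needs none of the four conditions above. Second, for the pointwise conclusion, we replace the first two conditions by one inequality, $\kappa_S(\Omega)\le\rho(f)$. The left side is at most $r$ for lower semicontinuous penalties, and at most one if they are also quasiconvex. The right side equals $m$ under the earlier assumptions on $f$. Third, we prove that this threshold is exact. The table gives the resulting numbers of data points, for the maps and outputs specified in Corollary 3.1.

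| Loss | Argyriou & Dinuzzo | Lower semicontinuous $\Omega$ (exact) | Quasiconvex $\Omega$ | Convex $\Omega$ |
|---|---|---|---|---|
| square, absolute | $r$ | $r$ | $1$ | $1$ |
| hinge, logistic, exponential, $\varepsilon$-insensitive | $2r$ | $r+1$ | $2$ | $1$ |

## 2. Mathematical Preliminaries

This section fixes notation and introduces the envelope and the two integers that appear in the main theorem.

### 2.1. Notation

Let $\mathcal H\ne\{0\}$ be a real Hilbert space. Error functions and penalties take values in $\mathbb R\cup\{+\infty\}$. Envelopes and orthomonotone minorants may also equal $-\infty$, with the convention $(+\infty)+(-\infty)=+\infty$. We abbreviate lower semicontinuous to *lsc*. The function $I_K$ equals $0$ on $K$ and $+\infty$ elsewhere. For $\mathbf w=(w_1,\dots,w_m)$ we set $A_{\mathbf w}u=(\langle u,w_i\rangle)_{i=1}^m$ and $T\mathbf w=(Tw_1,\dots,Tw_m)$.

### 2.2. Subspace-Valued Maps and Orthomonotone Envelopes

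Let $S$ assign a closed subspace $S(x)$ to each $x\in\mathcal H$. We write $P_x$ for the orthogonal projection onto $S(x)$ and $S[\mathbf w]$ for the closure of $\sum_iS(w_i)$.

**Definition 2.1.** *The map $S$ is* regular *if $S(0)=\{0\}$, $x\in S(x)$ for all $x$, and $S(u)\subseteq S[\mathbf w]$ for every finite tuple $\mathbf w$ and every $u\in S[\mathbf w]$. We set*
$$r(S)=\sup\{\dim S(x):S(x)\neq\mathcal H\}\in\{0,1,\dots,\infty\}.$$
*We say that $S$ has* stable dimension *if $\{x:\dim S(x)\ge k\}$ is open for every integer $k$.*

A regular map satisfies $S(u)\subseteq S(x)$ for $u\in S(x)$, and so $S(\lambda x)=S(x)$ for $\lambda\ne0$. The $r$-regular quasilinear maps of Argyriou & Dinuzzo (2014) are regular, by their Lemma 2.1, and have $r(S)\le r$.

**Example 2.1.** *Let $\mathcal A$ be a unital algebra of bounded operators and let $S(x)$ be the closure of $\mathcal Ax$. Then $S$ is regular. It has stable dimension, because linear independence of $T_1x,\dots,T_kx$ is an open condition on $x$.*

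**Definition 2.2.** *A function $\Omega$ is* orthomonotone *with respect to $S$ if $\Omega(x+y)\ge\Omega(x)$ for all $x\in\mathcal H$ and $y\in S(x)^\perp$ (Argyriou & Dinuzzo, 2014). Let $\mathcal P$ be the set of finite products of the projections $P_x$, including the identity. The* orthomonotone envelope *of $\Omega$ is*
$$\Omega^\flat(u)=\inf\{\Omega(v):v\in\mathcal H,\ T\in\mathcal P,\ Tv=u\}.$$

Chains of orthogonal steps of this kind were used for $S(x)=\operatorname{span}\{x\}$ by Dinuzzo & Schölkopf (2012).

**Lemma 2.1.** *Let $S$ be regular. Then $\Omega$ is orthomonotone if and only if $\Omega\circ P_x\le\Omega$ for all $x$. In that case $\Omega\circ P\le\Omega$ for the orthogonal projection $P$ onto any $S[\mathbf w]$. For arbitrary $\Omega$, the envelope $\Omega^\flat$ is its largest orthomonotone minorant.*

*Proof.* Since $S(Pu)\subseteq S[\mathbf w]$, we have $u-Pu\perp S(Pu)$, so orthomonotonicity gives $\Omega(Pu)\le\Omega(u)$. This includes $P=P_x$. The converse follows from $P_x(x+y)=x$ for $y\perp S(x)$.

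Clearly $\Omega^\flat\le\Omega$. As $Tv=u$ implies $P_xTv=P_xu$, we have $\Omega^\flat\circ P_x\le\Omega^\flat$. Finally, an orthomonotone $\Omega_0\le\Omega$ satisfies $\Omega_0(Tv)\le\Omega_0(v)\le\Omega(v)$ for $T\in\mathcal P$, so $\Omega_0\le\Omega^\flat$. □

### 2.3. Ridge Rank and Resolution

**Definition 2.3.** *A $k$-ridge function on a Hilbert space $L$ is a function $g\circ B$, where $B:L\to\mathbb R^k$ is bounded and linear and $g:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ is lsc. The* ridge rank *$\kappa_S(\Omega)$ is the least $k\geq 0$ such that, on each subspace $S(x)\ne\mathcal H$, the function $\Omega$ is a pointwise supremum of $k$-ridge functions. If there is no such $k$, then $\kappa_S(\Omega)=\infty$.*

This is an analogue, for functions, of the generalized convexity of sets in which hyperplanes are replaced by affine subspaces of higher codimension (see Zelinskii & Momot, 2001).

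**Lemma 2.2.** *If $\Omega$ is lsc, then $\kappa_S(\Omega)\le r(S)$. If it is also quasiconvex and bounded below, then $\kappa_S(\Omega)\le1$.*

*Proof.* An lsc function on a space of dimension at most $k$ is a $k$-ridge function, which gives the first claim. For the second, let $v\in L=S(x)$ and $\inf\Omega<\tau<\Omega(v)$. The closed convex set $\{u\in L:\Omega(u)\le\tau\}$ is disjoint from some open half-space of $L$ containing $v$. The function equal to $\tau$ on this half-space and to $\inf\Omega$ elsewhere is a $1$-ridge minorant of $\Omega$ on $L$. These minorants and the constant $\inf\Omega$ have supremum $\Omega$. □

**Definition 2.4.** *A nonempty subset $D$ of a Hilbert space is $\delta$-narrow if $\|\xi-\xi'\|<\delta\|\xi\|$ for all $\xi,\xi'\in D$. The* resolution *$\rho(f)$ of $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is the largest $k\ge1$ with the following property: for every $\delta>0$ there are a linear map $A:\mathbb R^k\to\mathbb R^m$ and $b\in\mathbb R$ such that*
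$$\{\xi\in\mathbb R^k:f(A\xi)<b\}\quad\text{is $\delta$-narrow.}\tag{2}$$
*If there is no such $k$, then $\rho(f)=0$.*

A narrow set is bounded and does not contain $0$. Hence $A$ in (2) is injective and $\rho(f)\le m$. Restricting $A$ to a subspace that meets the narrow set shows that the property holds for every $k$ with $1\le k\le\rho(f)$.

## 3. Sharp Characterization of the General Representer Theorem

We denote the objective in (1) by $J=(f,\Omega,\gamma,\mathbf w)$. For fixed $m$, $f$ and $\Omega$, let
$$\mathcal F_\gamma=\{(f,\Omega,\gamma,\mathbf w):\mathbf w\in\mathcal H^m\},\qquad\mathcal F=\bigcup_{\gamma>0}\mathcal F_\gamma .$$

**Definition 3.1.** *The functional $J$ admits a* representer theorem *if it has a minimizer in $S[\mathbf w]$. It admits a* weak representer theorem *if $\inf_{S[\mathbf w]}J=\inf_{\mathcal H}J$. A family has either property if all its members do.*

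The first notion is that of Argyriou & Dinuzzo (2014). It implies the second, which does not presuppose that minimizers exist. If $J\equiv+\infty$, every point counts as a minimizer.

**Theorem 3.1.** *Let $S$ be regular, $m\ge1$, $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ and $\Omega:\mathcal H\to\mathbb R\cup\{+\infty\}$.*

1. *Fix any $\gamma>0$. Then $\mathcal F_\gamma$ admits a representer theorem if and only if there is an orthomonotone $\Omega_0\le\Omega$ with the following property: whenever $(f,\Omega,\gamma,\mathbf w)\not\equiv+\infty$, the functional $(f,\Omega_0,\gamma,\mathbf w)$ has a minimizer in $S[\mathbf w]$ at which $\Omega_0=\Omega$.*

   *In this case one may take $\Omega_0=\Omega^\flat$. Replacing $\Omega$ by $\Omega^\flat$ changes no optimal value in $\mathcal F_\gamma$ and loses no minimizer. If $x$ minimizes a member of $\mathcal F_\gamma$ with finite value, then*
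   $$\Omega(x+y)\ge\Omega(x)\qquad\forall y\in S(x)^\perp.\tag{3}$$

2. *Assume that either*

   *(a) $f$ is bounded below on bounded sets and $\kappa_S(\Omega)\le\rho(f)$, or*

   *(b) $f$ and $\Omega$ are convex and lsc, and $f(0)>\inf f$.*

   *Then $\Omega$ is orthomonotone if and only if it is minimized at $0$ and $\mathcal F$ admits a weak representer theorem. The condition at $0$ is redundant when $f(0)<+\infty$.*

3. *Assume that $S$ has stable dimension and $\rho(f)<r(S)$. Then there is a smooth penalty, minimized at $0$ and not orthomonotone, for which $\mathcal F$ admits a weak representer theorem.*

   *Suppose also that $f$ is lsc, and that $f$ has bounded sublevel sets, or $f$ is convex, or $m<r(S)$. Then there is an lsc penalty, minimized at $0$ and not orthomonotone, for which $\mathcal F$ admits a representer theorem.*

Part 2(a) contains the earlier necessity theorem. Indeed, under its hypotheses $\kappa_S(\Omega)\le r\le m=\rho(f)$, by Lemma 2.2 and Proposition 3.1 below.

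The proof uses two lemmas. The first handles convex problems and does not require $S$ to be regular.

**Lemma 3.1.** *Suppose that $S(\lambda a)\subseteq S(a)$ for all $\lambda\in\mathbb R$ and $a\in\mathcal H$. Let $f$ be convex and lsc with $f(0)>\inf f$, let $\Omega$ be minimized at $0$, and let $\mathcal F$ admit a weak representer theorem. If $\langle u,a\rangle-\alpha\le\Omega(u)$ for all $u\in S(a)$, then the same inequality holds on all of $\mathcal H$.*

*Proof.* For small $\varepsilon>0$, the minimizer $c$ of $f+\varepsilon\|\cdot\|^2$ is nonzero, and $-2\varepsilon c\in\partial f(c)$. With $s=2\varepsilon\|c\|^2>0$ this gives
$$f(tc)\ge f(c)+s(1-t)\qquad\forall t\in\mathbb R.$$
Let $v\in\mathcal H$ and $\theta=\langle v,a\rangle$. If $\theta\le0$, then $\theta-\alpha\le-\alpha\le\Omega(0)\le\Omega(v)$. If $\theta>0$, take $w_i=c_ia/\theta$ and $\gamma=s/\theta$. For $u\in S[\mathbf w]\subseteq S(a)$,
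$$J(u)\ge f(c)+s-\gamma\langle u,a\rangle+\gamma\,\Omega(u)\ge f(c)+\gamma(\theta-\alpha).$$
By the weak representer theorem, the same lower bound holds for $J(v)=f(c)+\gamma\,\Omega(v)$. □

The second lemma shows that an error function of low resolution cannot detect a small bump in the penalty.

**Lemma 3.2.** *Let $S$ be regular and $k>\rho(f)$. Choose $\delta>0$ such that (2) fails for all $A$ and $b$. Let $B$ be a bounded linear map from $\mathcal H$ to a Hilbert space $Y$, and let $U\subseteq Y$ be open and $\delta$-narrow. Assume that $\dim B(S(u))\ge k$ whenever $Bu\in U$.*

*(i) No nonempty set of the form $\{u\in S[\mathbf w]:f(A_{\mathbf w}u)<b\}$, $b\in\mathbb R$, is contained in $B^{-1}(U)$.*

*(ii) Let $\chi:Y\to[0,\infty)$ vanish outside $U$ and put $\Omega=\chi\circ B$. Then $\mathcal F$ admits a weak representer theorem. It admits a representer theorem if $f$ is lsc with bounded sublevel sets.*

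*Proof.* Write $L=S[\mathbf w]$ and $A=A_{\mathbf w}$.

(i) Suppose $D$ is such a set, and pick $u\in D$. Since $Bu\ne0$, there is a $k$-dimensional subspace $E\subseteq S(u)\subseteq L$ that contains $u$ and on which $B$ is injective. In the Euclidean norm $\|B\cdot\|$ on $E$, the set $D\cap E=\{v\in E:f(Av)<b\}$ is $\delta$-narrow. This contradicts the choice of $\delta$.

(ii) Let $C=L\setminus B^{-1}(U)$, which contains $0$. Since $w_i\in L$, we have $A(L)=A(\mathcal H)$. Using (i) for the second equality,
$$\inf_CJ=\inf_Cf\circ A=\inf_Lf\circ A=\inf_{\mathcal H}f\circ A\le\inf_{\mathcal H}J.$$
This proves the first claim. For the second it suffices to show that $A(C)$ is closed, since $f$ then attains its infimum there.

If $B$ does not vanish on $L\cap\ker A$, every fibre of $A$ in $L$ has unbounded image under $B$, and so $A(C)=A(L)$. Otherwise $B=B'A$ on $L$ for a linear map $B'$ on $A(L)$, and $A(C)=\{z\in A(L):B'z\notin U\}$ is closed. □

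*Proof of Theorem 3.1.*

**Part 1.** Suppose $\Omega_0$ exists. A minimizer of the smaller functional $(f,\Omega_0,\gamma,\mathbf w)$ at which $\Omega_0=\Omega$ also minimizes $(f,\Omega,\gamma,\mathbf w)$. So $\mathcal F_\gamma$ admits a representer theorem.

Conversely, suppose that it does. Write $J_{\mathbf w}$ and $J^\flat_{\mathbf w}$ for the functionals with penalties $\Omega$ and $\Omega^\flat$, and set $V(\mathbf w)=\inf J_{\mathbf w}$. The main observation is that *projecting the data cannot lower the optimal value*. Indeed, $S[P_x\mathbf w]\subseteq S(x)$, and $J_{P_x\mathbf w}=J_{\mathbf w}$ on $S(x)$. Therefore
$$V(P_x\mathbf w)=\inf_{S(x)}J_{P_x\mathbf w}=\inf_{S(x)}J_{\mathbf w}\ge V(\mathbf w).$$
The set $\mathcal P$ is closed under adjoints, so iteration gives $V(T^*\mathbf w)\ge V(\mathbf w)$ for all $T\in\mathcal P$. Whenever $Tv=u$, it follows that
$$f(A_{\mathbf w}u)+\gamma\,\Omega(v)=J_{T^*\mathbf w}(v)\ge V(\mathbf w).$$
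Taking the infimum over all such $T$ and $v$, we obtain
$$V(\mathbf w)\le J^\flat_{\mathbf w}(u)\le J_{\mathbf w}(u)\qquad\forall u\in\mathcal H.$$

Thus the optimal values agree, and every minimizer $x$ of $J_{\mathbf w}$ minimizes $J^\flat_{\mathbf w}$. If the value is finite, then also $\Omega^\flat(x)=\Omega(x)$. Applied to a minimizer in $S[\mathbf w]$, this shows that $\Omega_0=\Omega^\flat$ has the required property. Finally, $\Omega(x+y)\ge\Omega^\flat(x+y)\ge\Omega^\flat(x)=\Omega(x)$, which is (3).

**Part 2.** Let $\Omega$ be orthomonotone. It is minimized at $0$ because $S(0)=\{0\}$. By Lemma 2.1, projection onto $S[\mathbf w]$ does not increase $J$, which is the classical sufficiency argument. Also, if $f(0)<+\infty$, the weak representer theorem for $\mathbf w=0$ says that $\Omega$ is minimized at $0$.

It remains to prove necessity. The case $\Omega\equiv+\infty$ is trivial, so we normalize $\Omega\ge\Omega(0)=0$. Fix $x$ with $L=S(x)\ne\mathcal H$.

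*Case (a).* We refine the small-$\gamma$ argument of Argyriou et al. (2009), Dinuzzo & Schölkopf (2012) and Argyriou & Dinuzzo (2014). It is enough to prove the following claim. If $G=g\circ B$ is a $k$-ridge function on $L$ with $k\le\rho(f)$ and $G\le\Omega$ on $L$, then
$$G(P_xu)\le\Omega(u)\qquad\forall u\in\mathcal H.\tag{4}$$
Indeed, the supremum over $G$ then gives $\Omega\circ P_x\le\Omega$.

We may assume $\Omega(u)<+\infty$. Let $R$ be the orthogonal complement of $\ker B$ in $L$, let $Q$ be the orthogonal projection of $\mathcal H$ onto $R$, and put $v=Qu$. Then $G(P_xu)=g(Bv)$. If $v=0$, this equals $G(0)\le0\le\Omega(u)$. So assume $v\neq0$, and let $j=\dim R$, so that $1\le j\le\rho(f)$.

Given $\delta>0$, choose $A:\mathbb R^j\to\mathbb R^m$ and $b$ such that $D=\{f\circ A<b\}$ is $\delta$-narrow. Since $D$ is nonempty and bounded, $\mu=\inf f\circ A$ is finite and less than $b$. Set
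$$\gamma=\frac{b-\mu}{\Omega(u)+\delta},$$
and pick $\xi_0$ with $f(A\xi_0)<\mu+\gamma\delta\le b$. Then $\xi_0\in D$, so $\xi_0\ne0$. Hence there is a scalar multiple $\Theta:R\to\mathbb R^j$ of a linear isometry with $\Theta v=\xi_0$.

Define data by $A_{\mathbf w}=A\Theta Q$. They lie in $R$, so $S[\mathbf w]\subseteq L$. For $J=(f,\Omega,\gamma,\mathbf w)$ we have
$$J(u)=f(A\xi_0)+\gamma\,\Omega(u)<\mu+\gamma(\delta+\Omega(u))=b.$$
The weak representer theorem provides $u_\delta\in L$ with $J(u_\delta)<b$. Since $\Omega\ge0$, we get $\Theta Qu_\delta\in D$, and therefore
$$\|Qu_\delta-v\|<\delta\|v\|.$$
Since $f\circ A\ge\mu$, we also get
$$g(BQu_\delta)=G(u_\delta)\le\Omega(u_\delta)<(b-\mu)/\gamma=\Omega(u)+\delta.$$
Letting $\delta\to0$ and using the lower semicontinuity of $g$ proves (4).

*Case (b).* On $L$, the function $\Omega$ is the supremum of its minorants of the form $\langle\cdot,a\rangle-\alpha$ with $a\in L$. Since $S(a)\subseteq L$, Lemma 3.1 shows that each of them minorizes $\Omega$ on $\mathcal H$. Each takes the same value at $u$ and at $P_xu$. Hence $\Omega\circ P_x\le\Omega$.

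**Part 3.** Let $k=m+1$ if $m<r(S)$, and $k=\rho(f)+1$ otherwise. Then $\rho(f)<k\le r(S)$. Choose a unit vector $x_0$ with $S(x_0)\ne\mathcal H$ and $\dim S(x_0)\ge k$.

Take $\delta$ as in Lemma 3.2. Let $U$ be an open ball around $x_0$ of radius $\eta<1/2$, so small that $U$ is $\delta$-narrow and $\dim S(u)\ge k$ on $U$. Let $\chi\ge0$ be smooth, vanish outside $U$ and satisfy $\chi(x_0)=1$. For $y\perp S(x_0)$ with $\|y\|=\eta$ we have
$$\chi(x_0+y)=0<\chi(x_0).\tag{5}$$
So $\chi$ is minimized at $0$ and is not orthomonotone. Lemma 3.2(ii), with $B$ the identity, proves the first assertion. It also proves the second when $f$ has bounded sublevel sets.

In the two remaining cases take $\Omega=\chi+I_K$, where $K$ is the closed ball of radius $2$ about $0$. By (5) it is not orthomonotone. Fix $\gamma$ and $\mathbf w$, and write $L=S[\mathbf w]$ and $A=A_{\mathbf w}$. The set $A(K)=A(K\cap L)$ is compact, so $f$ attains a minimum $\mu$ on it, and $J\ge\mu$ everywhere. We may assume $\mu<+\infty$.

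Let $Z=\{u\in K\cap L:f(Au)=\mu\}$, a nonempty set. Any point of $Z\setminus U$ is a minimizer of $J$ in $L$. So suppose, for a contradiction, that $Z\subseteq U$.

Every line through a point of $Z$ meets $K\setminus U$. Hence $A$ is injective on $L$, and $\dim L\le m$. Also $\dim L\ge k$, since $L$ meets $U$. This is impossible if $m<r(S)$.

If $f$ is convex, note that $(K\setminus U)\cap L$ is compact and disjoint from $Z$. So there is a real $b>\mu$ with $f\circ A\ge b$ on this set. The convex set $\{u\in L:f(Au)<b\}$ meets $U$ and misses $K\setminus U$, and is therefore contained in $U$. This contradicts Lemma 3.2(i). □

**Remark 3.1.** Inequality (4) uses no regularity of $\Omega$. Suppose that $f$ is bounded below on bounded sets, $\Omega$ is minimized at $0$, and $\mathcal F$ admits a weak representer theorem. If $r(S)\le\rho(f)$, the largest lsc minorant $\bar\Omega$ of $\Omega$ is orthomonotone. Indeed, (4) gives $\bar\Omega\circ P_x\le\Omega$, and the left side is lsc, so $\bar\Omega\circ P_x\le\bar\Omega$. If merely $\rho(f)\ge1$, the same argument applies to the largest lsc quasiconvex minorant and to the largest lsc convex minorant.

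**Remark 3.2.** The condition $f(0)>\inf f$ in part 2(b) cannot be dropped when $r(S)\ge1$. Without it, $0$ minimizes $J$ for every penalty minimized at $0$. For unit vectors $x$ and $y\perp S(x)$, the convex penalty $\langle\cdot,x-y\rangle^2$ is of this kind and is not orthomonotone.

### 3.1. The Resolution of Loss Functions

To apply Theorem 3.1 we need to know $\rho(f)$. We begin with a lower bound.

**Proposition 3.1.** *Let $f$ be lsc and let $E\subseteq\mathbb R^m$ be a subspace such that $\{z\in E:f(z)<b\}$ is nonempty and bounded for some real $b$. If the affine hull of $Z=\operatorname{argmin}_Ef$ does not contain $0$, then $\rho(f)\ge\dim E$.*

*Proof.* The set $Z$ is nonempty and compact, and some linear functional $\ell$ equals $1$ on it. Give $E$ the Euclidean norm $(\ell(z)^2+t^2\|z\|^2)^{1/2}$. All points of $Z$ have norm at least $1$, and the diameter of $Z$ tends to $0$ with $t$. So, given $\delta$, for small $t>0$ some neighborhood of $Z$ is $\delta$-narrow. By compactness and lower semicontinuity, this neighborhood contains $\{z\in E:f(z)<b'\}$ when $b'>\min_Ef$ is small enough. □

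For finite convex functions the resolution has a closed form.

**Theorem 3.2.** *Let $f:\mathbb R^m\to\mathbb R$ be convex. Let $N$ be the subspace of directions along which $f$ is constant, let $k=m-\dim N$, and let $M=\operatorname{argmin}_{N^\perp}f$. If $M$ is nonempty and bounded and $0\notin\operatorname{aff}M$, then $\rho(f)=k$. Otherwise, $\rho(f)=k-1$ if there is a vector $c$ with*
$$f(c)<f(0)\quad\text{and}\quad f(tc)\to+\infty\ \text{ as }|t|\to\infty,\tag{6}$$
*and $\rho(f)=0$ if there is none.*

*Proof.* Projection onto $N^\perp$ does not change the value of $f$. So we may assume $N=\{0\}$ and $m=k\ge1$, the case $k=0$ being trivial. There are three steps.

1. *The extreme values.* If $\rho(f)\ge1$, then $f$ has a narrow strict sublevel set on some line, and any point $c$ of that set satisfies (6).

   If $M$ is nonempty and bounded, all sublevel sets of $f$ are bounded. If also $0\notin\operatorname{aff}M$, Proposition 3.1 gives $\rho(f)=k$.

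   Conversely, let $\rho(f)=k$. The maps $A$ in (2) are then bijective. So $M$ is nonempty and bounded, and for every $\delta$ it is $\delta$-narrow in some Euclidean norm $|\cdot|$. Suppose $0=\sum_i\lambda_iz_i$ with $z_i\in M$ and $\sum_i\lambda_i=1$. Then
   $$0<|z_1|=\Big|\sum_i\lambda_i(z_1-z_i)\Big|\le\delta|z_1|\sum_i|\lambda_i|,$$
   which fails for small $\delta$. Hence $0\notin\operatorname{aff}M$.

   It remains to prove that (6) implies $\rho(f)\ge k-1$ when $k\ge2$.

2. *An open set of hyperplanes.* The nonempty sublevel sets of $f$ share a closed convex recession cone $C$, with $C\cap(-C)=N=\{0\}$. A closed cone meeting $C$ only at $0$ has bounded intersection with each sublevel set (Rockafellar, 1970, Section 8). Put
   $$O=\{a\ne0:\langle a,d\rangle>0\ \text{ for all }d\in C\setminus\{0\}\}.$$
   This set is open. It is connected, being either convex or equal to $\mathbb R^k\setminus\{0\}$.

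   For $a\in O$, the function $f$ attains a minimum $v(a)$ on $a^\perp$. As $a$ ranges over a compact subset of $O$, the union of these hyperplanes is a closed cone meeting $C$ only at $0$. So the minimizers remain bounded, and $v$ is lsc. Projecting a minimizer onto nearby hyperplanes shows that $v$ is upper semicontinuous.

   By (6), $C\cap\mathbb Rc=\{0\}$. The convex hull of the unit vectors of $C$ is a compact subset of $C\setminus\{0\}$. Separating it from $\mathbb Rc$ gives $a_0\in O$ with $a_0\perp c$. (If $C=\{0\}$, any nonzero $a_0\perp c$ will do.) Then $v(a_0)<f(0)$.

   There is also $a_1\in O$ with $v(a_1)>\inf f$. If $M$ is empty, take $a_1=a_0$. Otherwise let $p\neq0$ be the point of $M$ nearest to $0$. Then $\langle p,\cdot\rangle\ge\|p\|^2$ on $M$, and hence $\langle p,\cdot\rangle\ge0$ on $C$. Moreover, $\langle a_0,\cdot\rangle$ is bounded below on $M$, because the cone $\{\langle a_0,\cdot\rangle\le0\}$ meets $C$ only at $0$. For small $\varepsilon>0$, the vector $a_1=p+\varepsilon a_0$ therefore lies in $O$ and $a_1^\perp$ misses $M$.

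   Since $v(O)$ is an interval, the open set $O'=\{a\in O:\inf f<v(a)<f(0)\}$ is nonempty.

3. *Uniqueness on almost every such hyperplane.* For $a\in O'$, let $Z(a)=\operatorname{argmin}_{a^\perp}f$ and choose a Lagrange multiplier $\lambda(a)$. Thus $\lambda(a)a\in\partial f(z)$ for all $z\in Z(a)$. We have $\lambda(a)\ne0$ because $v(a)>\inf f$.

   Suppose that $\lambda=\lambda(a)$ and $\lambda'=\lambda(a')$ have the same sign, and let $z\in Z(a)$ and $z'\in Z(a')$. From $a\perp z$, $a'\perp z'$ and the monotonicity of $\partial f$,
   $$\Big\langle a-a',\frac z\lambda-\frac{z'}{\lambda'}\Big\rangle=\frac{\langle\lambda a-\lambda'a',\,z-z'\rangle}{\lambda\lambda'}\ge0.$$
   So $a\mapsto Z(a)/\lambda(a)$ is a monotone operator on each of the two subsets of $O'$ where $\lambda$ has a fixed sign.

   A monotone operator on $\mathbb R^k$ is multivalued only on a Lebesgue null set (Zarantonello, 1973). Hence $Z(a)$ is a single point for some $a\in O'$. This point is nonzero, since $v(a)<f(0)$. Proposition 3.1 with $E=a^\perp$ gives $\rho(f)\ge k-1$. □

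#### 3.1.1. Regression losses

Let $f(z)=\sum_i\phi(z_i-y_i)$. For $\phi(t)=|t|^p$ with $p>0$, and for the interpolation loss $\phi=I_{\{0\}}$, Proposition 3.1 gives $\rho(f)=m$ whenever $y\ne0$.

For the $\varepsilon$-insensitive loss with $\max_i|y_i|>\varepsilon>0$, the set $M$ is a cube with nonempty interior, and $c=y$ satisfies (6). Thus $\rho(f)=m-1$.

#### 3.1.2. Binary classification losses

Let $f(z)=\sum_i\phi(y_iz_i)$ with arbitrary labels $y_i=\pm1$. Assume that $\phi:\mathbb R\to\mathbb R$ is convex, nonincreasing and bounded below, and that $\phi'(0)<0$ exists. Then $N=\{0\}$, and $M$ is empty or unbounded. For $m\ge2$, a small positive multiple of $(2y_1,-y_2,0,\dots,0)$ satisfies (6). Hence $\rho(f)=m-1$ for every $m\geq1$.

Combining these values with Theorem 3.1 and Lemma 2.2 gives the table of the introduction.

**Corollary 3.1.** *Let $S$ be regular with stable dimension, and let $r=r(S)\ge1$. Consider the statement that every lsc penalty for which $\mathcal F$ admits a representer theorem is orthomonotone.*

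- *For the square or absolute loss with $y\ne0$, it holds if and only if $m\ge r$.*
- *For the hinge, logistic or exponential loss with any labels, and for the $\varepsilon$-insensitive loss with $\max_i|y_i|>\varepsilon>0$, it holds if and only if $m\ge r+1$.*

*Restricted to quasiconvex penalties, it holds for $m\ge1$ in the first case and $m\ge2$ in the second. Restricted to convex penalties, it holds for $m\ge1$ in both.*

### 3.2. Maps That Are Not Idempotent

For convex problems, regularity of $S$ can be removed as well, provided that orthomonotonicity is imposed on the conjugate $\Omega^*$. Recall that $S$ is *quasilinear* if $S(\alpha x+\beta y)\subseteq\alpha S(x)+\beta S(y)$ for all $x,y,\alpha,\beta$.

We use Fenchel duality in the following form (Zălinescu, 2002, Section 2.8). If $p,q$ are proper and convex, $A$ is bounded and linear, and $q$ is finite and continuous at a point of $A(\operatorname{dom}p)$, then
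$$\inf(p+q\circ A)=\max_\lambda\{-q^*(\lambda)-p^*(-A^*\lambda)\}.$$
For the use of this duality in the classical representer theorem, see Rifkin & Lippert (2007).

**Proposition 3.2.** *Let $S$ be quasilinear with closed values. Let $f:\mathbb R^m\to\mathbb R$ be convex with $f(0)>\inf f$, and let $\Omega$ be convex, and finite and continuous at $0$. Then $\mathcal F$ admits a weak representer theorem if and only if $\Omega^*$ is orthomonotone with respect to $S$.*

*Proof.* Duality gives $\sup_{u\in S(a)}\{\langle u,a\rangle-\Omega(u)\}=\min_{b\perp S(a)}\Omega^*(a+b)$. So $\Omega^*$ is orthomonotone if and only if
$$\sup_{u\in S(a)}\{\langle u,a\rangle-\Omega(u)\}=\Omega^*(a)\qquad\forall a\in\mathcal H.\tag{7}$$
Suppose the weak representer theorem holds. The data $\mathbf w=0$ show that $\Omega$ is minimized at $0$, and Lemma 3.1 then yields (7).

Conversely, assume (7), fix $\gamma$ and $\mathbf w$, and let $L=S[\mathbf w]$. We may assume that $\inf_LJ$ is finite. By duality there is $\lambda\in\mathbb R^m$ with
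$$\inf_LJ=-f^*(\lambda)+\inf_{u\in L}\{\langle\lambda,A_{\mathbf w}u\rangle+\gamma\,\Omega(u)\}.$$
For $a=-\gamma^{-1}\sum_i\lambda_iw_i$, quasilinearity gives $S(a)\subseteq L$. By (7), the last infimum is unchanged when $L$ is replaced by $\mathcal H$. The Fenchel–Young inequality now gives $\inf_LJ\le\inf_{\mathcal H}J$. □

## 4. Examples

We now specialize the results to the three maps considered by Argyriou & Dinuzzo (2014). Below, $\mathbf M_{d,n}$ is the space of $d\times n$ matrices with the Frobenius inner product.

**Example 4.1.** *Let $\dim\mathcal H\ge2$ and $S(x)=\operatorname{span}\{x\}$, so that $r(S)=1$.*

For the hinge loss, Argyriou et al. (2009) and Dinuzzo & Schölkopf (2012) use two data points to prove necessity. Corollary 3.1 shows that two are required for general lsc penalties, and that one suffices for convex penalties.

**Example 4.2.** *Let $\mathcal H=\mathbf M_{d,n}$ with $d>n$, and let $S(X)=\{XC:C\in\mathbf M_{n,n}\}$. Then $r(S)=n^2$. Whenever $\rho(f)<k\le n^2$, there is a smooth penalty of ridge rank at most $k$, minimized at $0$ and not orthomonotone, for which $\mathcal F$ admits a weak representer theorem.*

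To see this, let $j=\lceil k/n\rceil$, so that $j\le n$ and $j(j+1)/2\le k\le jn$. Let $BW\in\mathbb R^k$ list $k$ independent linear functionals of the first $j$ rows of $W$, including those that determine the symmetric part of the leading $j\times j$ block. In terms of matrix units, put
$$W_0=E_{11}+\dots+E_{jj}+E_{j+1,1},\qquad Y=E_{11}-E_{j+1,1}.$$
If $BW$ is close to $BW_0$, the leading block of $W$ has positive definite symmetric part. The first $j$ rows of $W$ are then independent, so $B(S(W))=\mathbb R^k$. Lemma 3.2 therefore applies to $\Omega=\chi\circ B$, where $\chi$ is a small bump at $BW_0$. Since $Y\perp S(W_0)$ and $BY\ne0$, the inequality $\Omega(W_0+tY)=0<\Omega(W_0)$ for large $t$ shows that $\Omega$ is not orthomonotone.

Thus the condition $\kappa_S(\Omega)\le\rho(f)$ is sharp at every level. When $m<k$, any $\delta$ is admissible in Lemma 3.2. So, for the square loss with nonzero outputs, a single penalty has the representer theorem for all $m<k$ and loses it at $m=k$. For convex penalties, in contrast, one data point already decides the question.

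The proof of part 1 uses only that the set of admissible data is preserved by the projections $P_X$. Here $P_X(ae_t^\top)=(\Pi a)e_t^\top$, where $\Pi$ projects onto the column space of $X$. Part 1 therefore also holds for the rank-one data of multitask learning, with any fixed assignment of examples to tasks.

**Example 4.3.** *Let $\mathcal H=\mathbf M_{d,n}$ with $d,n\ge2$, and let $S(X)=\{XC+DX:C\in\mathbf M_{n,n},\,D\in\mathbf M_{d,d}\}$.*

This map is listed as regular quasilinear in Example 4.3 of Argyriou & Dinuzzo (2014). It is quasilinear but not idempotent, since $E_{12}\in S(E_{11})$ and $E_{22}\in S(E_{12})\setminus S(E_{11})$. In fact, orthomonotonicity does not imply a representer theorem for it.

Take $d=n=2$, $Q=\operatorname{diag}(1,\sqrt2)$ and the orthomonotone penalty
$$\Omega(W)=\|QW\|^2+\|WQ\|^2=\sum_{i,j}(i+j)W_{ij}^2.$$
Let $X$ be the matrix of ones. The unique minimizer of $(\langle W,X\rangle-1)^2+\Omega(W)$ has entries $t/(i+j)$ with $t>0$. For $v=(1,-1)^\top$ it satisfies $v^\top Wv=t/12$, whereas $v^\top Wv=0$ for all $W\in S(X)$.

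Proposition 3.2 supplies the correct criterion. For instance, let $Q$ and $R$ be invertible and put
$$\Omega(W)=\min\{\|QU\|+\|VR\|:U+V=W\}.$$
The conjugate is the indicator of $\{W:\|Q^{-\top}W\|\le1,\ \|WR^{-\top}\|\le1\}$, which is orthomonotone. So this penalty has the weak representer theorem for every error function covered by Proposition 3.2.

## 5. Conclusion

We have shown that, for a regular map, every representer theorem comes from an orthomonotone penalty, whatever the error function, the sample size and the regularization parameter. Whether the given penalty is itself orthomonotone is governed by the resolution of the error function. For maps of stable dimension, and error functions bounded below on bounded sets, the weak representer theorem forces this for all lsc penalties minimized at $0$ exactly when $r(S)\le\rho(f)$.

When minimizers are required to exist, we have proved the same threshold exact for lsc error functions that are convex or have bounded sublevel sets. For other lsc error functions we have shown only that $r(S)\le\rho(f)$ is sufficient and $r(S)\le m$ is necessary. The exact condition in that case is left open.
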